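\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks[1]

\title{Hypothesis Testing under Maximal Leakage Constraints without Secret Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

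\begin{document}
\maketitle

\begin{abstract}
A privacy mechanism is normally assumed to hide its coin tosses. The cost of publishing them is studied for tests involving $m$ hypotheses, with privacy measured by maximal leakage (ML). At equal leakage, mechanisms with public coins retain at least one fifth of the type-II error exponent, for every leakage level and every composite alternative, and no fraction above $1/e$ can be guaranteed. The worst-case leakage needed to lose nothing, i.e., to reproduce the output distribution of an $l$-bit mechanism under every hypothesis, is then characterized up to absolute constants for all $m$ and $l$. For $l\geq1$, it is $l+O(1)$ bits for up to three hypotheses and $l+\log l+\log m+O(1)$ bits for four or more. As $l\to0$, the leakage must be multiplied by a factor between $m-1$ and $2m$. None of the bounds depends on the size of the alphabet.
\end{abstract}

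\section{Introduction}
Data released for a statistical test are usually randomized first, so that the test remains possible while other inferences about the respondents are limited. The resulting guarantee assumes that the adversary knows the mechanism but never learns its coin tosses. This assumption fails if the random number generator is compromised, or if the coins must be disclosed for an audit. It is therefore natural to ask how much of the privacy-utility trade-off (PUT) is owed to the secrecy of the coins.

In \cite{Liao}, Liao \textit{et al.} study the PUT for binary hypothesis testing under the maximal leakage (ML) metric of Issa \textit{et al.} \cite{Issa}. They find the optimal $2\times2$ mechanism and, for larger alphabets, the optimizer of a high privacy approximation. They point out that both can disclose with certainty a set containing the input. These two mechanisms have a further property: each is a random choice among deterministic maps, and announcing the choice does not increase its leakage. Wu \textit{et al.} \cite{Wu} show that mixtures of two deterministic maps are also optimal under ML for a class of linear costs. Is secret randomness then of any use for hypothesis testing under ML, and if so, of how much? We answer this question for any number $m$ of hypotheses.

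For mutual information, the cost of public coins is known: by the strong functional representation lemma, a leakage of $I$ bits becomes at most $I+\log(I+1)+O(1)$ bits \cite{HJMR,LEG} (see \cite{Li26} for sharp asymptotics). For ML, the closest results concern channel simulation. Cubitt \textit{et al.} \cite{CLMW} show that, with shared randomness, the rate of exact simulation over long blocks is the quantity now called ML, but that a single use can cost more. Frenkel \cite{Frenkel} studies this one-shot gap and bounds the number of messages by the dimension of the input space. In our problem that dimension is the alphabet size, since a respondent sees one sample and not the hypothesis. Rejection sampling avoids the dependence on the alphabet, but it is only approximate when the number of messages is bounded \cite{BFO}. In dual form, our problem is one of rounding the $k$-median linear program, and the general schemes for this task \cite{LV,Young} have an overhead logarithmic in the alphabet size. We know of no earlier bound for exact simulation in terms of $l$ and $m$ alone.

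We give two answers. For the error exponent, secret coins are worth at most a factor of five. For exact simulation, we determine the cost of public coins up to absolute constants for every $m$ and every leakage level $l$. An overhead of $\log l$ bits, like the one for mutual information, is absent for up to three hypotheses and unavoidable from four on.

\textbf{Notation:} Matrices are written in bold upper case, row vectors in bold lower case, and sets in calligraphic type. We write $[k]=\{1,\ldots,k\}$ and $t_+=\max\{t,0\}$, and we compare vectors coordinatewise. The base of $\log$ is $2$. The relative entropy and the chi-squared divergence are $D$ and $\chi^2$. All alphabets are finite, and the constants in $O(\cdot)$ are absolute.

\section{Problem Formulation}
Each of $n$ respondents holds a sample from an alphabet $\cX$. Under hypothesis $H_h$, $h\in[m]$, the samples are independent with distribution $\bp_h$. We assume that $m\geq2$ and that every $\bp_h$ has full support. The respondents independently apply the same mechanism $\bW$, a row-stochastic matrix with entries $W_{xy}$, $x\in\cX$, $y\in\cY$. The output alphabet $\cY$ is unrestricted, and zero columns are deleted.

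\begin{proposition}[\cite{Issa}]
For an input with full support, the ML of $\bW$ is $\log\Lambda(\bW)$, where
\begin{align}
\Lambda(\bW)=\sum_{y\in\cY}\max_{x\in\cX}W_{xy}.
\end{align}
\end{proposition}

Throughout, $l>0$ is the leakage budget, and
\begin{align}
L\triangleq2^l,\qquad \delta\triangleq 2^l-1.
\end{align}
The leakage of $\bW$ is at most $l$ if and only if some distribution $\nu$ on $\cY$ satisfies
\begin{align}\label{eq:dom}
W_{xy}\leq L\,\nu(y)\quad\text{for all }x,y.
\end{align}

A \textit{public-coin mechanism} draws a random map $\Phi$ on $\cX$, independently of the sample $X$, and publishes $(\Phi,\Phi(X))$. Each respondent draws a fresh map. The matrix $\bV$ of this mechanism satisfies
\begin{align}\label{eq:pub}
\Lambda(\bV)=\E|\Phi(\cX)|,
\end{align}
where $|\Phi(\cX)|$ is the number of values taken by $\Phi$. Any mechanism can be implemented as $\Phi(X)$ for some random map, and \eqref{eq:pub} gives its leakage once the coins are exposed.

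\begin{remark}
For $l\leq1$, consider
\begin{align}\nonumber
\bW_1=\begin{bmatrix}1-\delta&\delta\\1&0\end{bmatrix},\qquad
\bW_2=\frac12\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix}.
\end{align}
The mechanism $\bW_1$, from \cite[Thm.~2]{Liao}, applies a bijection with probability $\delta$ and a constant map otherwise. Thus $\E|\Phi(\cX)|=1+\delta=\Lambda(\bW_1)$, and its coins need no protection. On the other hand, $\Lambda(\bW_2)=3/2$, but every column of $\bW_2$ has a zero. No implementation of $\bW_2$ can use a constant map, so exposing its coins raises the leakage to at least one bit.
\end{remark}

\subsection{Privacy-Utility Trade-off with Public Coins}
We compare the two kinds of mechanisms in two ways. First, we fix the leakage and compare utilities. When $H_1$ is tested against the composite alternative $\{H_2,\ldots,H_m\}$ with a fixed bound on the type-I error, the Chernoff-Stein lemma \cite{CT} shows that the best type-II error exponent is
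\begin{align}\label{eq:PUT}
D^*(l)=\sup_{\Lambda(\bW)\leq L}\ \min_{2\leq h\leq m}D(\bp_1\bW\|\bp_h\bW).
\end{align}
For $m=2$ the objective is that of \cite{Liao}. Let $D^*_{\mathrm{pub}}(l)$ be the same supremum over public-coin mechanisms.

Second, we allow no loss of utility and compare leakages. A random map $\Phi:\cX\to\cY$ \textit{simulates} $\bW$ if
\begin{align}
\Phi(X)\sim\bp_h\bW\ \text{ whenever }X\sim\bp_h,\quad h\in[m].
\end{align}
Every test designed for $\bW$ then keeps all of its error probabilities, for every $n$. Allowing randomized post-processing of $(\Phi,\Phi(X))$ would change nothing, since the extra coins can be absorbed into $\Phi$ without increasing $|\Phi(\cX)|$. Define
\begin{align}
K_m(l)=\sup\ \min_{\Phi\text{ simulates }\bW}\E|\Phi(\cX)|,
\end{align}
where the supremum is over all alphabets, all $\bp_1,\ldots,\bp_m$, and all $\bW$ with $\Lambda(\bW)\leq L$. Thus $\log K_m(l)$ is the public-coin leakage that replaces $l$ bits of secret-coin leakage in the worst case. It is nondecreasing in $m$ and $l$.

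\section{Trade-off for the Error Exponent}
\begin{theorem}\label{thm:exp}
For every $\bW$ with $\Lambda(\bW)\leq L$, there is a public-coin mechanism $\bV$ with $\Lambda(\bV)\leq L$ such that
\begin{align}\label{eq:fifth}
D(\bp\bV\|\bq\bV)\geq\tfrac15\,D(\bp\bW\|\bq\bW)
\end{align}
for all $\bp,\bq$ with full support. In particular,
\begin{align}\label{eq:fifthPUT}
D^*_{\mathrm{pub}}(l)\geq\tfrac15\,D^*(l)
\end{align}
for all $m$, all $l$ and all hypotheses. In \eqref{eq:fifthPUT}, $1/5$ cannot be replaced by a constant larger than $1/e$.
\end{theorem}

The proof is in Appendix~\ref{app:exp}; the idea is as follows. For $l\geq1$, ordinary rejection sampling suffices, as in \cite{BFO}. For small $l$, however, a public-coin mechanism must be constant with probability at least $1-\delta$, and rejection sampling then keeps only a fraction of order $\delta$ of the utility. To compensate, a respondent who does answer uses a single bit to convey about $1/(2\delta)$ independent outputs of $\bW$. The next lemma, proved in Appendix~\ref{app:rep}, shows that these outputs are not too redundant.

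\begin{lemma}\label{lem:rep}
Let $\Lambda(\bW)\leq1+\delta$, and let $\bW^{(r)}$ apply $\bW$ independently $r$ times to the same input. For all $\bp,\bq$ with full support,
\begin{align}\nonumber
D(\bp\bW^{(r)}\|\bq\bW^{(r)})\geq\frac{r}{1+(r-1)\delta}\,D(\bp\bW\|\bq\bW).
\end{align}
\end{lemma}

\section{Trade-off for Exact Simulation}
The number of hypotheses plays no role in Theorem~\ref{thm:exp}. Our main result shows that it governs the cost of losing nothing.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $l>0$,
\begin{align}
c\,(2^l-1)&\leq K_m(l)-1\leq C\,(2^l-1)&&\text{if }m\leq3,\label{eq:main3}\\
c\,m\,l\,2^l&\leq K_m(l)-1\leq C\,m\,l\,2^l&&\text{if }m\geq4.\label{eq:main4}
\end{align}
In particular, for $l\geq1$,
\begin{align}\label{eq:bits}
\log K_m(l)=\begin{cases}l+O(1),&m\leq3,\\ l+\log l+\log m+O(1),&m\geq4.\end{cases}
\end{align}
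\end{theorem}

We treat three regimes of $l$ by different arguments and combine them in Appendix~\ref{app:main}. The following two lemmas, proved in Appendices~\ref{app:round} and~\ref{app:cover}, serve for the upper and the lower bounds, respectively. The first is a separation argument of the kind used by Blackwell \cite{Blackwell}.

\begin{lemma}\label{lem:round}
Fix $\bW$ and $k\geq1$. Suppose that for every real $|\cX|\times|\cY|$ matrix $\bG$ of rank at most $m$ there is a random nonempty set $\cS\subseteq\cY$ with $\E|\cS|\leq k$ and
\begin{align}\label{eq:round}
\E\sum_x\max_{y\in\cS}G_{xy}\geq\sum_{x,y}W_{xy}G_{xy}.
\end{align}
Then, for any $m$ hypotheses, some $\Phi$ with $\E|\Phi(\cX)|\leq k$ simulates $\bW$. If always $|\cS|\leq k$, then $\Phi$ can be chosen so that always $|\Phi(\cX)|\leq k$.
\end{lemma}

\begin{lemma}\label{lem:cover}
Let $\cX,\cY\subset\mathbb{Z}^m$ be finite and nonempty, and say that $y$ covers $x$ if $y\leq x$. Suppose that each $x\in\cX$ is covered by at least $|\cY|/L$ elements of $\cY$, and that at least $\tau$ elements of $\cY$ are needed to cover all of $\cX$. Then $K_m(l)\geq\tau$.
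\end{lemma}

\subsection{Trace Bound in the High Privacy Regime}
\begin{theorem}\label{thm:high}
We have
\begin{align}
K_m(l)&\geq1+(m-1)\delta&&\text{if }\delta\leq1/(m-1),\label{eq:highlow}\\
K_m(l)&\leq1+2m\delta&&\text{if }\delta\leq1/(2m).\label{eq:highup}
\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:high}. It bounds the right side of \eqref{eq:round} using the trace of a matrix that has at most $m$ nonzero eigenvalues, each controlled by the value of the best two-element set $\cS$.

As $l\to0$, every limit point of $\log K_m(l)/l$ thus lies in $[m-1,2m]$. Already with three hypotheses, publishing the coins can double the leakage that is needed.

\subsection{Net Bounds in the Low Privacy Regime}
\begin{theorem}\label{thm:low}
There are absolute constants $c_1,C_1>0$ and $L_1\geq2$ such that
\begin{itemize}
\item[1.] $\lfloor L\rfloor\leq K_m(l)\leq C_1mL\log(2L)$ for all $m$ and $l$;
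\item[2.] $K_m(l)\leq C_1L$ if $m\leq3$;
\item[3.] $K_m(l)\geq c_1mL\log L$ if $m\geq4$ and $L\geq L_1$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:low}. Since $\bG$ has rank at most $m$, the outputs can be viewed as points of $\mathbb{R}^m$ and the rows of $\bG$ as linear functions. We form $\cS$ from an $\epsilon$-net for half-spaces, which rules out large losses, and a random sample, which recovers the remaining value. The use of nets to round hitting set programs is standard \cite{ERS}; here the added sample handles arbitrary payoffs. The change at $m=4$ occurs because half-spaces have nets of size $O(1/\epsilon)$ in $\mathbb{R}^3$ \cite{MSW} but not in $\mathbb{R}^4$ \cite{PT}.

\begin{remark}
The sets $\cS$ in this proof have bounded size. Hence \eqref{eq:bits} is also the worst-case length of the fixed-length message with which a respondent, sharing randomness with the tester, can replace an $l$-bit ML mechanism.
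\end{remark}

\subsection{Approximate Nets in the Intermediate Regime}
For $1/m\ll\delta\ll1$, Theorem~\ref{thm:low} gives only $K_m(l)=O(m)$. The correct order is $m\delta$.

\begin{theorem}\label{thm:mid}
For all $l$, $K_m(l)\geq1+\lfloor m\delta/L\rfloor$. If $\delta\leq2^{-9}$, then $K_m(l)\leq80(m+1)\delta+11$.
\end{theorem}
The proof is in Appendix~\ref{app:mid}. It replaces the $\epsilon$-net by a set with far fewer points than the dimension. This set may miss a half-space of large measure, but only by a controlled amount.

\begin{lemma}\label{lem:net}
Let $d\geq3$, and let $\cF$ be a linear space of real functions on $\cY$ that contains the constants and has dimension at most $d$. Let $\nu$ be a distribution on $\cY$, let $0<\eta\leq2^{-8}$, and put $s=\lceil8d\eta\rceil$. There is a nonempty $\cN\subseteq\cY$ with $|\cN|\leq4(s+1)$ such that every $f\in\cF$ with $\nu(f<0)\leq\eta$ satisfies
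\begin{align}
\max_{y\in\cN}f(y)\geq-16\,d\,\E_\nu f_+.
\end{align}
\end{lemma}
The proof of Lemma~\ref{lem:net} is in Appendix~\ref{app:net}.

\section{Concluding Remarks}
We have quantified the value of secret randomness for hypothesis testing under ML. It improves the type-II error exponent by at most a constant factor, so a constant fraction of the optimal utility is always available from deterministic quantizers chosen in public. This complements the observation in \cite{Liao} that ML favors mechanisms that disclose sets of inputs. Exact simulation is more expensive, and its cost changes form between three and four hypotheses. We have not determined the best constant in \eqref{eq:fifthPUT}, which lies between $1/5$ and $1/e$, or the exact slope in Theorem~\ref{thm:high}.

\appendix
\subsection{Proof of Lemma \ref{lem:rep}}\label{app:rep}
\begin{proof}
We first prove the inequality with $\chi^2$ in place of $D$. Put $\phi(y)=(\bp\bW)_y/(\bq\bW)_y-1$ and $\gamma=\chi^2(\bp\bW\|\bq\bW)$, and assume that $\gamma>0$. Under $\bq\bW$, the function $\phi$ has mean $0$ and second moment $\gamma$. Under $\bp\bW$, it has mean $\gamma$. Let
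\begin{align}\nonumber
a(x)=\sum_yW_{xy}\phi(y)=\sum_y\big(W_{xy}-(\bq\bW)_y\big)\phi(y).
\end{align}
By the Cauchy-Schwarz inequality,
\begin{align}\nonumber
\sum_xq_xa(x)^2\leq\gamma\Big(\sum_y\frac{\sum_xq_xW_{xy}^2}{(\bq\bW)_y}-1\Big)\leq\gamma\delta,
\end{align}
since the $y^{\text{th}}$ fraction is at most $\max_xW_{xy}$.

Let $T=\sum_{i=1}^r\phi(Y_i)$, where $(Y_1,\ldots,Y_r)$ is the output of $\bW^{(r)}$. Then $\E_{\bp}T=r\gamma$, $\E_{\bq}T=0$, and
\begin{align}\nonumber
\E_{\bq}T^2=r\gamma+r(r-1)\sum_xq_xa(x)^2\leq r\gamma\big(1+(r-1)\delta\big).
\end{align}
A second use of the Cauchy-Schwarz inequality gives
\begin{align}\label{eq:chi}
\chi^2(\bp\bW^{(r)}\|\bq\bW^{(r)})\geq\frac{(r\gamma)^2}{\E_{\bq}T^2}\geq\frac{r\gamma}{1+(r-1)\delta}.
\end{align}

We pass from $\chi^2$ to $D$ as in \cite{MP}. For distributions $\mathbf a,\mathbf b$ with the same support, termwise integration gives
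\begin{align}\nonumber
D(\mathbf a\|\mathbf b)\ln2=\int_0^1\chi^2\big(\mathbf a\,\|\,(1-t)\mathbf a+t\mathbf b\big)\frac{dt}{t}.
\end{align}
Apply \eqref{eq:chi} with $(1-t)\bp+t\bq$ in place of $\bq$, divide by $t$, and integrate.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}\label{app:exp}
\begin{proof}
Take $\nu$ as in \eqref{eq:dom}. A \textit{proposal} is an independent pair $(Y,U)$ with $Y\sim\nu$ and $U$ uniform on $[0,1]$. An input $x$ \textit{accepts} it if $U\leq W_{xY}/(L\nu(Y))$. Thus
\begin{align}\label{eq:accept}
\Pr\{x\text{ accepts},\,Y=y\}=W_{xy}/L.
\end{align}
Let $\perp$ be an erasure symbol. An erasure that is independent of the input multiplies the relative entropy by the probability of no erasure. Publishing $\Phi$ along with $\Phi(X)$ cannot decrease the relative entropy.

\textit{Case $L\geq2$.} Draw $k=\lfloor L\rfloor-1\geq L/3$ independent proposals. Let $\Phi(x)$ be the symbol $Y$ of the first proposal that $x$ accepts, or $\perp$ if there is none. Then $|\Phi(\cX)|\leq L$. By \eqref{eq:accept}, the channel $x\mapsto\Phi(x)$ is $\bW$ followed by an erasure, and the probability of no erasure is
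\begin{align}\nonumber
1-(1-1/L)^k\geq1-e^{-1/3}>1/5.
\end{align}

\textit{Case $L<2$.} With probability $1-\delta$, let $\Phi\equiv{\perp}$. Otherwise draw $r$ independent proposals, and let $\Phi(x)=(Y_1,\ldots,Y_r)$ if $x$ accepts all of them and $\Phi(x)={\perp}$ if not. Then $\E|\Phi(\cX)|\leq1+\delta$. The channel $x\mapsto\Phi(x)$ is $\bW^{(r)}$ followed by an erasure, and the probability of no erasure is $\delta L^{-r}$. By Lemma~\ref{lem:rep}, the fraction of the relative entropy that is retained is at least
\begin{align}\label{eq:frac}
\frac{r\delta}{(1+\delta)^r\big(1+(r-1)\delta\big)}.
\end{align}
If $\delta\geq1/4$, the choice $r=1$ makes \eqref{eq:frac} at least $1/5$. If $\delta<1/4$, take $r=\lceil1/(2\delta)\rceil$, so that $t=r\delta\in[1/2,3/4]$. Then \eqref{eq:frac} is at least $te^{-t}/(1+t)$. This function is log-concave and exceeds $0.202$ at both endpoints. This proves \eqref{eq:fifth} and \eqref{eq:fifthPUT}.

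\textit{Upper bound on the constant.} Fix $1\leq s<d$, and let $\cX$ consist of the $s$-element subsets of $[d]$. Let $\bp_1$ be uniform. For $j\in[d]$ and $0<\epsilon\leq1/2$, let $\bp_{j+1}$ be the mixture of $\bp_1$, with weight $\epsilon$, and the uniform distribution on the sets containing $j$, with weight $1-\epsilon$. Let $\bW$ output a uniform element of $[d]\setminus x$, and put $L=\Lambda(\bW)=d/(d-s)$. Then $\bp_1\bW$ is uniform and $(\bp_{j+1}\bW)_j=\epsilon/d$, so
\begin{align}\label{eq:secretvalue}
D^*(l)\geq\frac1d\log\frac1\epsilon-\log d.
\end{align}

Now consider a deterministic map that partitions $\cX$ into $k$ cells. A cell $\cA$ \textit{excludes} $j$ if none of its members contains $j$. In that case $\bp_{j+1}(\cA)=\epsilon\,\bp_1(\cA)$; otherwise $\bp_{j+1}(\cA)\geq1/(2|\cX|)$. Let $\alpha(\cA)$ be the fraction of $[d]$ that $\cA$ excludes. The relative entropy between the outputs under $\bp_1$ and $\bp_{j+1}$, averaged over $j$, is at most
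\begin{align}\label{eq:cells}
\sum_{\cA}\bp_1(\cA)\,\alpha(\cA)\log\frac1\epsilon+\log(2|\cX|).
\end{align}
Since $\bp_1(\cA)\leq(1-\alpha(\cA))^s$, we have
\begin{align}\nonumber
\bp_1(\cA)\,\alpha(\cA)\leq\frac1{s+1}\Big(\frac s{s+1}\Big)^s.
\end{align}
If $k\leq s$, some cell excludes nothing: otherwise a set containing one excluded element for each cell would lie in no cell. Hence, for every $k$, at most $(k-1)(s+1)/s$ cells have $\alpha(\cA)>0$. Averaging \eqref{eq:cells} over a random map with $\E[k-1]\leq\delta=s/(d-s)$ yields
\begin{align}\nonumber
D^*_{\mathrm{pub}}(l)\leq\frac1{d-s}\Big(\frac s{s+1}\Big)^s\log\frac1\epsilon+\log(2|\cX|).
\end{align}
The ratio of this bound to that in \eqref{eq:secretvalue} tends to $1/e$ as $\epsilon\to0$, $d\to\infty$ and $s\to\infty$, in that order.
\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}\label{app:round}
\begin{proof}
Let $\mathbf P$ have rows $\bp_1,\ldots,\bp_m$. For a random map $\Phi:\cX\to\cY$, let $\mathbf Q_\Phi$ have entries $\Pr\{\Phi(x)=y\}$. The matrices $\mathbf P\mathbf Q_\Phi$ with $\E|\Phi(\cX)|\leq k$ form a nonempty polytope. If $\mathbf P\bW$ lies outside it, there is a matrix $\mathbf U$ with
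\begin{align}\nonumber
\mathrm{Tr}(\mathbf U^T\mathbf P\bW)>\mathrm{Tr}(\mathbf U^T\mathbf P\mathbf Q_\Phi)
\end{align}
for all such $\Phi$. The matrix $\bG=\mathbf P^T\mathbf U$ has rank at most $m$, and the inequality reads $\sum_{x,y}W_{xy}G_{xy}>\E\sum_xG_{x\Phi(x)}$. Letting $\Phi(x)$ maximize $G_{xy}$ over $y\in\cS$ contradicts \eqref{eq:round}. For the last claim, use the polytope generated by the maps with at most $k$ values.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cover}}\label{app:cover}
\begin{proof}
Let $\bW$ map $x$ to a uniformly chosen element that covers it. Then $W_{xy}\leq L/|\cY|$, so $\Lambda(\bW)\leq L$. We adapt the exponential rescaling of \cite[Lemma~2.3]{PT}. For $R>1$, define hypotheses $p_{hx}=R^{-x_h}/Z_h$, where $Z_h$ normalizes. If $\Phi$ simulates $\bW$, then
\begin{align}
\E\sum_{x,h}R^{\Phi(x)_h-x_h}
&=\sum_hZ_h\sum_y(\bp_h\bW)_y\,R^{y_h}\nonumber\\
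&=\sum_{x,y}W_{xy}\sum_hR^{y_h-x_h}\leq m|\cX|.\nonumber
\end{align}
If $|\Phi(\cX)|<\tau$, then some $x$ is not covered by $\Phi(x)$, and the sum on the left is at least $R$. This event therefore has probability at most $m|\cX|/R$. Hence $\E|\Phi(\cX)|\geq\tau(1-m|\cX|/R)$, and we let $R\to\infty$.
\end{proof}

\begin{remark}
The bound is not an artifact of requiring equality. The same proof applies if, under each hypothesis, the simulated output probabilities may exceed the true ones by any fixed factor.
\end{remark}

\subsection{Proof of Theorem \ref{thm:high}}\label{app:high}
\begin{proof}
\textit{Lower bound.} Take $\cX=[m]$ and $\cY=[m]\cup\{\perp\}$. Let $W_{xx}=0$, $W_{xy}=\delta$ for $y\in[m]\setminus\{x\}$, and $W_{x\perp}=1-(m-1)\delta$. Then $\Lambda(\bW)=1+\delta$. Let $\bp_h$ have full support and put mass $1-\epsilon$ on $h$.

Suppose that $\Phi$ simulates $\bW$. Considering the outputs under $H_h$ gives $\Pr\{\Phi\equiv h\}\leq\epsilon$ for each $h$, and $\Pr\{\Phi\equiv{\perp}\}\leq1-(m-1)\delta$. Thus $\Phi$ is nonconstant with probability at least $(m-1)\delta-m\epsilon$. Letting $\epsilon\to0$ proves \eqref{eq:highlow}.

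\textit{Upper bound.} We verify \eqref{eq:round}. Let $y_0$ index a column of $\bG$ with the largest sum. Subtracting this column from every column shifts both sides of \eqref{eq:round} equally and does not increase the rank. We may thus assume that column $y_0$ is zero and that
\begin{align}\nonumber
a_y\triangleq\sum_x(G_{xy})_+\ \leq\ b_y\triangleq\sum_x(-G_{xy})_+
\end{align}
for all $y$. Choose $\alpha_y\in[0,1]$ with $\alpha_yb_y=a_y$, and put $a=\max_ya_y$. By \eqref{eq:dom}, the numbers $\bar W_{xy}=L\nu(y)-W_{xy}$ are nonnegative, and $\sum_y\bar W_{xy}=\delta$. For each $y$,
\begin{align}
(1-\alpha_y)\sum_xW_{xy}G_{xy}&\leq(1-\alpha_y)L\nu(y)\,a_y,\nonumber\\
\alpha_y\sum_xW_{xy}G_{xy}&=\alpha_yL\nu(y)(a_y-b_y)\nonumber\\
&\quad-\alpha_y\sum_x\bar W_{xy}G_{xy}.\nonumber
\end{align}
Since $\alpha_y(a_y-b_y)=-(1-\alpha_y)a_y$, the two terms containing $L\nu(y)$ cancel on addition. Summing over $y$ gives
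\begin{align}\label{eq:trace}
\sum_{x,y}W_{xy}G_{xy}\leq-\mathrm{Tr}(\mathbf A),\quad
A_{yy'}\triangleq\alpha_y\sum_xG_{xy}\bar W_{xy'}.
\end{align}
The matrix $\mathbf A$ has rank at most $m$, and
\begin{align}\nonumber
\sum_{y'}|A_{yy'}|\leq\alpha_y(a_y+b_y)\delta\leq2a\delta.
\end{align}
It therefore has at most $m$ nonzero eigenvalues, counted with multiplicity, each of modulus at most $2a\delta$. So $-\mathrm{Tr}(\mathbf A)\leq2ma\delta$.

Choose $y^*$ with $a_{y^*}=a$. Let $\cS=\{y_0,y^*\}$ with probability $2m\delta$, and $\cS=\{y_0\}$ otherwise. The left side of \eqref{eq:round} equals $2ma\delta$, and $\E|\cS|\leq1+2m\delta$. Lemma~\ref{lem:round} gives \eqref{eq:highup}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}
Given a distribution on a finite set and a family of subsets, an \textit{$\epsilon$-net} is a subset that meets every member of probability at least $\epsilon$. We use three known results, with $0<\epsilon\leq1/2$.
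\begin{itemize}
\item[(i)] A family of VC dimension $d\geq1$ has an $\epsilon$-net of size $O((d/\epsilon)\log(1/\epsilon))$ \cite{HW,BEHW}. Half-spaces in $\mathbb{R}^m$ have VC dimension $m+1$.
\item[(ii)] For points in $\mathbb{R}^3$, half-spaces have an $\epsilon$-net of size $O(1/\epsilon)$ \cite{MSW}, \cite[Thm.~A]{PT}.
\item[(iii)] There is a constant $c_0>0$ such that, for every small enough $\epsilon$, some finite $\cP\subset(0,\infty)^4$ has the following property. Under the uniform distribution, every $\epsilon$-net for the sets $\{z\in\cP:z\leq\xi\}$, $\xi\in\mathbb{R}^4$, has size at least $(c_0/\epsilon)\log(1/\epsilon)$ \cite[Thm.~2]{PT}.
\end{itemize}
Result (ii) is usually stated for the uniform distribution. For a general $\nu$ on $\cY$, replace each $y$ by $\lceil|\cY|\nu(y)\rceil$ distinct points sufficiently close to it, take an $(\epsilon/2)$-net of these at most $2|\cY|$ points, and map it back to $\cY$.

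\begin{proof}
\textit{Upper bounds.} We verify \eqref{eq:round} row by row. Fix $x$ and write $g(y)=G_{xy}$. By \eqref{eq:dom}, for every real $\theta$,
\begin{align}\label{eq:row}
\sum_yW_{xy}\,g(y)\leq\theta+L\,\E_\nu(g-\theta)_+.
\end{align}
Factor $G_{xy}=\mathbf a_x\mathbf u_y^T$ with $\mathbf a_x,\mathbf u_y\in\mathbb{R}^m$. The sets $\{g\geq\theta\}$ are then cut out of the points $\mathbf u_y$ by half-spaces. Let $\cN$ be an $\epsilon$-net under $\nu$ for all half-spaces, with $\epsilon=1/(2L)$. Let $\cS$ consist of $\cN$ and $k=\lceil2L\rceil$ independent samples $Y_1,\ldots,Y_k$ from $\nu$. This set does not depend on $x$.

Choose $\theta$ with $\nu(g>\theta)\leq\epsilon\leq\nu(g\geq\theta)$. The net contains a point with $g\geq\theta$, so
\begin{align}\nonumber
\max_{\cS}g\geq\theta+\max_i\,(g(Y_i)-\theta)_+.
\end{align}
For $t\geq0$, put $F(t)=\nu(g>\theta+t)$, so that $LF(t)\leq1/2$. Since $1-e^{-2u}\geq u$ for $u\in[0,1/2]$,
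\begin{align}
\E\max_{\cS}g&\geq\theta+\int_0^\infty\big(1-(1-F(t))^k\big)\,dt\nonumber\\
&\geq\theta+L\int_0^\infty F(t)\,dt.\nonumber
\end{align}
The last expression is the right side of \eqref{eq:row}. Summing over $x$ proves \eqref{eq:round}. Lemma~\ref{lem:round}, together with (i) and (ii), gives the upper bounds in parts 1 and 2.

\textit{Lower bounds.} Apply Lemma~\ref{lem:cover} to $\cX=\cY=\{(i,-i):1\leq i\leq\lfloor L\rfloor\}$. Each point covers only itself, so $K_m(l)\geq K_2(l)\geq\lfloor L\rfloor$.

For part 3, take $\cP$ from (iii) with $\epsilon=2/L$. Replacing coordinates by their ranks, we may assume that $\cP\subseteq[N]^4$ for some $N$. Call $\xi\in[N]^4$ \textit{heavy} if at least $\epsilon|\cP|$ points $z\in\cP$ satisfy $z\leq\xi$.

To gain the factor $m$, we use $b=\lfloor m/4\rfloor$ copies of $\cP$ in separate blocks of four coordinates (compare the bounds for half-spaces in \cite{KMP}). Let $\cY\subset\mathbb{Z}^{4b}$ consist of the vectors with a point of $\cP$ in one block and zeros elsewhere. Let $\cX$ consist of the vectors in which every block is heavy or zero, and at least $b/2$ blocks are heavy. Each $x\in\cX$ is covered by at least a fraction $\epsilon/2=1/L$ of $\cY$.

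Suppose that a subset of $\cY$ fails to be an $\epsilon$-net in at least $b/2$ blocks. In each such block choose a heavy vector that it does not cover, and put zeros in the other blocks. This gives an uncovered element of $\cX$. A cover of $\cX$ must therefore be an $\epsilon$-net in more than $b/2$ blocks. By Lemma~\ref{lem:cover},
\begin{align}\nonumber
K_m(l)\geq K_{4b}(l)\geq\frac b2\cdot\frac{c_0L}2\log\frac L2
\end{align}
for all $L$ above an absolute constant. Since $b\geq m/7$, part 3 follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:net}}\label{app:net}
\begin{proof}
\textit{Step 1: a random basis.} Every nonempty $\cA\subseteq\cY$ contains a set $\cB$ with $1\leq|\cB|\leq d$ for which there are coefficients $|c_b(y)|\leq1$ satisfying
\begin{align}\label{eq:span}
f(y)=\sum_{b\in\cB}c_b(y)f(b),\qquad f\in\cF,\ y\in\cA.
\end{align}
To see this, choose among the evaluation functionals at points of $\cA$ a basis of their span with the largest absolute determinant, and apply Cramer's rule. Such a basis is known as a barycentric spanner \cite{AK}.

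We remove these bases one after another, much as spanning forests are removed in \cite{NI}. Start with $\nu_1=\nu$. At step $t$, take a basis $\cB_t$ for the support of $\nu_t$, and set $\nu_{t+1}=\nu_t-\omega_t\mathbf 1_{\cB_t}$. Here $\omega_t$ is as large as possible subject to $\nu_{t+1}\geq0$ and $\omega_1+\cdots+\omega_t\leq1/(2d)$. Stop when the latter holds with equality. At most half of the mass is removed, and each step except the last shrinks the support, so the process is well defined and finite.

Let $\rho$ be the remaining measure, normalized, and let $\cY'$ be its support. Then $\rho\leq2\nu$, and \eqref{eq:span} holds on $\cY'$ for every $\cB_t$. Let $\cB=\cB_t$, with its coefficients, with probability $2d\omega_t$. Since $\sum_t\omega_t\mathbf 1_{\cB_t}\leq\nu$, every function $\psi\geq0$ satisfies
\begin{align}\label{eq:avg}
\E\sum_{b\in\cB}\psi(b)\leq2d\,\E_\nu\psi.
\end{align}

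\textit{Step 2: choice of $\cN$.} For a fixed $\cB$, a \textit{range} is a set
\begin{align}\nonumber
\Big\{y\in\cY':\sum_{b\in\cJ}\lambda_bc_b(y)<\lambda_0\Big\},\qquad\cJ\subseteq\cB,\ |\cJ|\leq s,
\end{align}
with real $\lambda_b,\lambda_0$. Say that $\cN$ \textit{fails} for $\cB$ if it is contained in a range $\cR$ with $\rho(\cR)\leq2\eta$. We bound the probability of failure by double sampling \cite{HW}.

Put $r=s+1$, $k=4r$ and $N=\lceil k/\eta\rceil$. Then $2\leq r\leq d$, $d/r\leq1/(8\eta)$ and $N/r\leq5/\eta$. There are at most $(ed/r)^r$ choices of $\cJ$. For each, the ranges are the negativity sets of a linear space of dimension at most $r$, so their VC dimension is at most $r$. By the Sauer-Shelah lemma, the number of subsets that ranges cut out of any $N$ points is at most
\begin{align}\label{eq:count}
(ed/r)^r(eN/r)^r\leq(5/\eta^2)^r.
\end{align}

Draw $Z_1,\ldots,Z_N$ independently from $\rho$, and let $\cN=\{Z_1,\ldots,Z_k\}$. Let $\mathcal E$ be the event that some range contains $Z_i$ for all $i\leq k$, and for at most $5k$ indices $i$ in total. Given $Z_1,\ldots,Z_k$ for which $\cN$ fails, a witnessing range contains on average at most $2\eta(N-k)\leq2k$ of the other samples. By Markov's inequality, it contains at most $4k$ of them with probability at least $1/2$. So $\Pr\{\cN\text{ fails}\}\leq2\Pr\{\mathcal E\}$.

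Now fix the $N$ samples and permute them uniformly at random. The first $k$ all come from a given set of at most $5k$ samples with probability at most $(5k/N)^k\leq(5\eta)^{4r}$. By \eqref{eq:count} and $\eta\leq2^{-8}$,
\begin{align}\nonumber
\Pr\{\cN\text{ fails for }\cB\}\leq2\,(5^5\eta^2)^r<1/2.
\end{align}
This holds for each $\cB$. We may therefore fix an $\cN\subseteq\cY'$, with $|\cN|\leq4(s+1)$, that fails with probability less than $1/2$ over the choice of $\cB$.

\textit{Step 3: the bound.} Let $f\in\cF$ satisfy $\nu(f<0)\leq\eta$. Put $\cJ=\{b\in\cB:f(b)<0\}$ and $\Delta=8d\,\E_\nu f_+$. By \eqref{eq:avg} and Markov's inequality, each of
\begin{align}\nonumber
|\cJ|\leq8d\eta\qquad\text{and}\qquad\sum_{b\in\cB}f(b)_+\leq\Delta
\end{align}
holds with probability at least $3/4$. Hence there is a $\cB$ that satisfies both and for which $\cN$ does not fail.

For this $\cB$, let $\tilde f=\sum_{b\in\cJ}f(b)c_b$. By \eqref{eq:span}, $|f-\tilde f|\leq\Delta$ on $\cY'$. The set $\cR=\{y\in\cY':\tilde f(y)<-\Delta\}$ is thus a range contained in $\{f<0\}$, and so $\rho(\cR)\leq2\eta$. Some $y\in\cN$ lies outside $\cR$, and it satisfies $f(y)\geq-2\Delta$.
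\end{proof}

\subsection{Proof of Theorem \ref{thm:mid}}\label{app:mid}
\begin{proof}
\textit{Lower bound.} Let $j=\lfloor m\delta/L\rfloor<m$. In Lemma~\ref{lem:cover}, let $\cY$ consist of the $m$ unit vectors, and let $\cX$ consist of the vectors in $\{0,1\}^m$ with exactly $j$ zeros. Each $x$ is covered by $m-j\geq m/L$ unit vectors, and any $j$ unit vectors leave some $x$ uncovered. Hence $K_m(l)\geq j+1$.

\textit{Upper bound.} Apply Lemma~\ref{lem:net} to the span of the rows of $\bG$ and the constants, with $\nu$ from \eqref{eq:dom}, $d=m+1$ and $\eta=2\delta$. Let $\cS$ consist of $\cN$ and $s+2$ independent samples $Y_i$ from $\nu$. Then
\begin{align}\nonumber
|\cS|\leq5s+6\leq80(m+1)\delta+11.
\end{align}
For a row $g$ of $\bG$, choose $\theta$ with $\nu(g<\theta)\leq\eta\leq\nu(g\leq\theta)$. Put $f=g-\theta$ and $\sigma=\E_\nu f_+$. Let $I$ be the indicator of the event that $f(Y_i)<0$ for all $i$. Using the samples when $I=0$ and the set $\cN$ when $I=1$, we obtain
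\begin{align}\label{eq:two}
\max_{\cS}f\geq\max\{f(Y_1)_+,f(Y_2)_+\}-16d\sigma I.
\end{align}
For $t\geq0$, we have $F(t)\triangleq\nu(f>t)\leq1-\eta$. The first term on the right of \eqref{eq:two} therefore has mean
\begin{align}\nonumber
\int_0^\infty F(t)\big(2-F(t)\big)\,dt\geq(1+\eta)\sigma.
\end{align}
Since $8d\eta\leq s$ and $4s\eta^s\leq1$, the subtracted term has mean at most
\begin{align}\nonumber
16d\eta^{s+2}\sigma\leq2s\eta^{s+1}\sigma\leq\eta\sigma/2.
\end{align}
Thus $\E\max_{\cS}g\geq\theta+(1+\delta)\sigma$, which is the right side of \eqref{eq:row}. Summing over the rows gives \eqref{eq:round}, and Lemma~\ref{lem:round} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
We use the inequalities $\ln L\leq\delta\leq L\ln L$.

\textit{Upper bounds.} If $\delta\leq1/(2m)$, Theorem~\ref{thm:high} gives $K_m(l)-1\leq2m\delta$. If $1/(2m)<\delta\leq2^{-9}$, Theorem~\ref{thm:mid} gives $K_m(l)-1\leq140m\delta$. These bounds are $O(mlL)$, and they are $O(\delta)$ when $m\leq3$. If $\delta>2^{-9}$, then $\log(2L)=O(l)$ and $L=O(\delta)$, so parts 1 and 2 of Theorem~\ref{thm:low} apply.

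\textit{Lower bound in \eqref{eq:main3}.} For $\delta\leq1$, Theorem~\ref{thm:high} gives $K_2(l)-1\geq\delta$. For $\delta\geq1$, Theorem~\ref{thm:low} gives $K_2(l)-1\geq\lfloor\delta\rfloor\geq\delta/2$. Also $K_3(l)\geq K_2(l)$.

\textit{Lower bound in \eqref{eq:main4}.} For every $l$,
\begin{align}\nonumber
K_m(l)-1\geq\frac{m\delta}{2L}.
\end{align}
This follows from Theorem~\ref{thm:high} if $\delta\leq1/(m-1)$. Otherwise $m\delta/L\geq1$, and it follows from Theorem~\ref{thm:mid}. For $L\leq L_1$, the right side is at least $mlL(\ln2)/(2L_1^2)$. For $L\geq L_1$, we have $K_m(l)\geq2$, so $K_m(l)-1\geq K_m(l)/2\geq c_1mlL/2$ by Theorem~\ref{thm:low}.

Taking logarithms gives \eqref{eq:bits}.
\end{proof}

\end{document}
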